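# The Price of Limiting Dual Ascent for the Steiner Problem in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limited dual ascent of Polzin and Vahdati Daneshmand obtains fast lower bounds for the Steiner problem in undirected networks by letting at most five terminals visit each vertex. We determine how much of the directed cut bound must be lost through such a limit. With $r$ terminals and $K$ visits per vertex, the best dual solution retains in the worst case the fraction $(1+o(1))\min\{1,K/\log_4 r\}$, as $r\to\infty$ and uniformly in $K$. For $0<\varepsilon\le 1/2$, guaranteeing the fraction $1-\varepsilon$ takes $\Theta(\log r+\min\{r,1/\varepsilon\})$ visits. The dependence on $r$ disappears if one requires only that the cuts containing any one vertex can be covered by $K$ chains. The worst-case fraction is then exactly $K/(K+1)$, which extends the classical value $1/2$ for laminar families. In particular, every network with $n$ vertices has a $(1-\varepsilon)$-optimal dual solution described by $O(n/\varepsilon)$ numbers. These results are obtained by transforming a given dual solution; they do not provide a faster method for solving the relaxation.

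*Keywords:* Steiner problem; lower bounds; dual ascent; directed cut relaxation; uncrossing

## 1 Introduction

In the Steiner problem in networks, one seeks a cheapest tree that contains a prescribed set of vertices, the terminals. Exact algorithms for this problem depend on dual solutions of the directed cut relaxation $LP_C$, which supply lower bounds as well as reduced costs for reduction tests. Such solutions are usually built by dual ascent [16], in which cuts are grown around the terminals. The cuts of different terminals overlap, and this overlap makes the method expensive.

Polzin and Vahdati Daneshmand [13, section 3.2.2] therefore introduced **limited dual ascent** (LDA), in which the search from a terminal stops at any vertex that five terminals have visited before. They give no guarantee for the resulting bound. We ask what the limit itself costs: *if only $K$ terminals may visit each vertex, what fraction of the value of $LP_C$ can still be certified?*

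In section 2, we show that every dual solution can be brought without loss into a normal form, which we call a hierarchy. In section 3, we limit the number of chains of cuts through each vertex to $K$ and prove that the worst-case fraction is exactly $K/(K+1)$. In section 4, we limit the number of visits. The worst-case fraction is then asymptotically $\min\{1,K/\log_4 r\}$ for $r$ terminals; for five visits it is $(10+o(1))/\log_2 r$. Section 5 gives two further applications of hierarchies, and section 6 closes with some remarks.

### 1.1 Definitions and Notations

An instance consists of a connected undirected network $G=(V,E,c)$ with positive costs, a set $R\subseteq V$ of terminals, and a root $z_1\in R$. We write $n=|V|$, $e=|E|$, $r=|R|\ge2$ and $R_1=R\setminus\{z_1\}$. Each edge gives two opposite arcs of the same cost. Throughout, $K$ is a positive integer.

A **Steiner cut** is a set $W\subseteq V\setminus\{z_1\}$ containing a terminal. The relaxation $LP_C$ asks for non-negative arc values of minimum cost such that a total value of at least 1 enters every Steiner cut. Its optimum is $v(LP_C)$.

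For non-negative weights $u_W$ on vertex sets, the **load** of an arc $[v,v']$ is
$$\operatorname{load}(v,v')=\sum_{W:\ v\notin W,\ v'\in W}u_W .$$
A **dual solution** is such a weighting of the Steiner cuts in which no load exceeds the cost of its arc. Its **value** is $\sum_W u_W$, and the largest possible value is $v(LP_C)$. By the cuts of a solution we mean those of positive weight.

We consider two limits on the overlap of the cuts.

- A dual solution **uses at most $K$ visits** if each of its cuts $W$ can be given an **owner** in $W\cap R$ so that every vertex lies in cuts of at most $K$ owners. The **region** $V_z$ of a terminal $z$ is the union of the cuts it owns, and $z$ **visits** the vertices of $V_z$.
- A dual solution has **width at most $K$** if, for every vertex, the cuts containing it can be covered by $K$ chains under inclusion. Width 1 means that the cuts form a laminar family.

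Let $L_K$ be the largest value of a dual solution using at most $K$ visits, and let
$$\rho(K,r)=\inf\ L_K/v(LP_C),$$
where the infimum is over all instances with $r$ terminals. The cuts that LDA raises for a terminal contain only vertices reached by the search from that terminal. Its bound is therefore at most $L_5$, whatever the order of the terminals.

The number $L_K$ also has a primal meaning. In the multicommodity flow version of $LP_C$, let the commodity of $z$ be supplied from anywhere outside $V_z$. It then needs variables only on arcs with head in $V_z$. By duality, $L_K$ is the best value of such a program when every vertex lies in at most $K$ regions. This program has at most $2Ke$ flow variables instead of $2(r-1)e$.

### 1.2 About Earlier Work

The primal-dual method [1, 7] gives laminar dual solutions worth at least half the cost of a Steiner minimal tree; versions for $LP_C$ are studied in [12]. This covers the existence statement for width 1. For one visit, the order of magnitude $1/\log r$ is implicit in the usual analysis of the greedy on-line algorithm (see [2, 9]). Flow formulations restricted to neighborhoods were investigated for other problems in [14]. We know of no earlier result giving the exact fraction for a width $K\ge2$, or the asymptotic value of $\rho(K,r)$.

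Our normal form combines two known ideas. Making all vertices equally covered corresponds to the simplex embeddings of Chakrabarty, Devanur and Vazirani [4]. Uncrossing cuts that share a terminal is standard, but it does not control their overlap on non-terminals; the difficulty of applying uncrossing to $LP_C$ is noted in [5].

The tree in our normal form has the shape of the merge plans of Paschmanns and Traub [11], which generalize a construction of Byrka, Grandoni and Traub [3]. Those works also scale merge times. They grow cuts greedily in order to bound the integrality gap, whereas we start from an arbitrary dual solution and compare with its value.

## 2 Dual Solutions and Hierarchies

In this section we represent a dual solution by a tree, with one subtree for each vertex of the network.

### 2.1 Hierarchies

Let $\mathcal T$ be a rooted binary tree whose leaves are the terminals. We call its vertices **nodes** and its edges **branches**. Fix $\lambda\ge0$. Each node $b$ has a height $h(b)\in[0,\lambda]$; heights are zero at the leaves and do not decrease upwards. We regard the branch from $b$ to its parent $b'$ as a copy of the interval $[h(b),h(b'))$, which may be empty. Above the top node we attach one more half-open interval, ending at height $\lambda$.

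The elements of these intervals are the **points** of $\mathcal T$, and $|X|$ denotes the total length of a set $X$ of points. For a terminal $z$ and $0\le t<\lambda$, there is exactly one point $x_z(t)$ at height $t$ above $z$.

Let $\mu(z,z')$ be the height of the lowest common ancestor of $z$ and $z'$. Then $x_z(t)=x_{z'}(t)$ if and only if $t\ge\mu(z,z')$. Two points $x_z(t)$ and $x_{z'}(t')$ are **incomparable**, meaning that neither lies at or above the other, if and only if $\max\{t,t'\}<\mu(z,z')$. A **ray** consists of a point and all points above it.

A **hierarchy** is such a tree together with a finite (possibly empty) union of rays $T_v$ for every $v\in V$, subject to three conditions:

- **(H1)** $T_z=\{x_z(t):0\le t<\lambda\}$ for every terminal $z$.
- **(H2)** $|T_v|\le\lambda$ for every vertex $v$.
- **(H3)** $|T_{v'}\setminus T_v|\le c(v,v')$ for every arc $[v,v']$.

Its **value** is $|\mathcal T|-\lambda$. The number of points at height $t$ exceeds by one the number of inner nodes higher than $t$. Hence the value is also the sum of the heights of the inner nodes.

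For a point $x$, put $W(x)=\{v:x\in T_v\}$. These sets grow along every ray. By (H1), the terminals in $W(x)$ are exactly those below $x$, so $W(x)$ determines the branch containing $x$.

**Observation 2.1** Let $X\subseteq\mathcal T\setminus T_{z_1}$ be a finite union of intervals. Then $u^X_W:=|\{x\in X:W(x)=W\}|$ defines a dual solution of value $|X|$.

**Proof:** For $x\in X$, the set $W(x)$ contains a terminal but not $z_1$. The load of $[v,v']$ is $|X\cap(T_{v'}\setminus T_v)|$, which is at most $c(v,v')$ by (H3). □

Taking $X=\mathcal T\setminus T_{z_1}$ gives a dual solution with the full value of the hierarchy.

### 2.2 Converting a Dual Solution

The converse also holds. This is where we use that the network is undirected.

**Theorem 2.2** Every dual solution can be converted in polynomial time into a hierarchy of the same value.

**Proof:** Let $U$ be the value. For a function $f\ge0$ on $V$, its *level sets* are the sets $\{v:f(v)>t\}$ for $0\le t<\max f$, each weighted by the length of the interval of $t$ that produces it. They form a chain, cover each vertex $v$ with total weight $f(v)$, and put the load $\max\{0,f(v')-f(v)\}$ on $[v,v']$.

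*Equalizing the coverage.* Let $f(v)=\sum_{W\ni v}u_W$ and $\lambda=\max f$. Add the level sets of $\lambda-f$ to the weighted family. Since $f(z_1)=0$, they all contain $z_1$ and have total weight $\lambda$. For the original loads we have
$$\operatorname{load}(v,v')-\operatorname{load}(v',v)=f(v')-f(v).$$
So the new load of $[v,v']$ is the larger of the two original loads of its edge, and is at most $c(v,v')$. Now every vertex is covered with weight exactly $\lambda$, every set contains a terminal, and the total weight is $U+\lambda$.

*Uncrossing.* Process the terminals one at a time. For a terminal $z$, let $f_z(v)$ be the weight of the sets containing both $z$ and $v$, and replace all sets containing $z$ by the level sets of $f_z$. As $f_z(z)=\lambda=\max f_z$, the new sets contain $z$ and have the same total weight as the old ones. Every coverage is preserved, and no load increases. The sets containing $z$ now form a chain.

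This step preserves the chain property of each terminal $z'$ processed earlier. Indeed, let $W$ contain $z'$ but not $z$. Every replaced set containing $z'$ was comparable with $W$ and contained $z$, so it contained $W$. Thus $f_z(v)\ge f_z(z')$ for all $v\in W$, and $W$ lies in every new set containing $z'$. Each step creates at most $n$ sets, so the process is polynomial.

*Building the tree.* For each terminal $z$, arrange its chain in increasing order along $[0,\lambda)$, giving each set a half-open interval whose length is its weight. Let $W_z(t)$ be the set at position $t$.

A set containing both $z$ and $z'$ has the same supersets in both chains, and hence the same interval. So $z'\in W_z(t)$ implies $W_{z'}(t')=W_z(t')$ for all $t'\ge t$. For each $t$, the sets $W_z(t)\cap R$ therefore partition $R$, and the partition becomes coarser as $t$ grows.

Let $\mathcal T$ record these merges. Merge any remaining classes at height $\lambda$, and make the tree binary by inserting empty branches. Put $T_v=\{x_z(t):v\in W_z(t)\}$. Condition (H1) holds by construction. Each set of the family occupies one interval of $\mathcal T$, of length equal to its weight. Therefore $|T_v|=\lambda$, the quantity in (H3) is the load of the arc, and $|\mathcal T|=U+\lambda$. □

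Condition (H2) is what will control the overlap. If $T_v$ reaches down to height $t$ along one ray, then at most length $t$ is left for the rest of $T_v$.

## 3 Limiting the Width

### 3.1 Merging Earlier

**Theorem 3.1** Every dual solution of value $U$ can be converted in polynomial time into a dual solution of width at most $K$ and value $\frac{K}{K+1}U$.

**Proof:** Take a hierarchy of value $U$ and put $\theta=K/(K+1)$. Let $\mathcal T'$ be the same tree with the same $\lambda$, but with all node heights multiplied by $\theta$. Denote its points by $x'_z(t)$.

The map $\psi(x_z(t))=x'_z(t)$ is well defined, since paths merge no later in $\mathcal T'$ than in $\mathcal T$. It sends rays to rays and does not increase the length of any set. Put $T'_v=\psi(T_v)$. Since
$$T'_{v'}\setminus T'_v\subseteq\psi(T_{v'}\setminus T_v),$$
we obtain a hierarchy, and its value is $\theta U$.

We claim that each $T'_v$ is a union of at most $K$ rays. Otherwise it contains $K+1$ pairwise incomparable points. They are images of points $x_{y_i}(t_i)\in T_v$, where $y_0,\dots,y_K$ are terminals and $t_0$ is the smallest of the heights. Put $m_i=\min_{j\ne i}\mu(y_i,y_j)$, measured in $\mathcal T$. Incomparability in $\mathcal T'$ gives $t_i<\theta m_i$, that is, $m_i-t_i>t_i/K$.

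The set $T_v$ contains the ray of $x_{y_0}(t_0)$. For each $i\ge1$, it also contains the points $x_{y_i}(t)$ with $t_i\le t<m_i$. These $K+1$ parts are disjoint, so
$$|T_v|\ \ge\ \lambda-t_0+\sum_{i=1}^K(m_i-t_i)\ >\ \lambda-t_0+\sum_{i=1}^K\frac{t_i}{K}\ \ge\ \lambda .$$
This contradicts (H2) and proves the claim.

Now apply observation 2.1 to the new hierarchy. The cuts containing $v$ come from at most $K$ rays, and each ray gives a chain. □

The solution is described by the tree and at most $K$ points per vertex, that is, by $O(Kn)$ numbers. If these points are stored in depth-first order, all reduced costs can be computed in time $O(Ke)$. Indeed, the load of $[v,v']$ is
$$|T'_{v'}\cup T'_v\cup T'_{z_1}|-|T'_v\cup T'_{z_1}|,$$
and each of these lengths needs $O(K)$ lowest-common-ancestor queries [8]. Starting from an optimal dual solution and taking $K=\lceil1/\varepsilon\rceil$ gives the description stated in the abstract.

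### 3.2 A Matching Instance

For $r\ge K+2$, let $S(K,r)$ be the following network. Any two terminals are joined by an edge of cost $K+1$. For every set $A$ of $K+1$ terminals there is a non-terminal $s_A$, joined to the members of $A$ by edges of cost $K$. By symmetry, the choice of the root is immaterial.

For each $z\in R_1$, give weight $K$ to $\{z\}$ and weight 1 to $\{z\}\cup\{s_A:z\in A\}$. This is a dual solution whose value equals the cost of a spanning tree on the terminals. Hence $v(LP_C)=(K+1)(r-1)$.

**Observation 3.2** For fixed $K$, every dual solution of width at most $K$ for $S(K,r)$ has value at most $Kr+O(\sqrt r)$. Thus the factor in theorem 3.1 is best possible for every $K$.

**Proof:** Divide the weight of each cut equally among its terminals. Let $\sigma(z)$ be the total share of $z\in R_1$, and let $\sigma(z,z')$ be the part of it that comes from cuts also containing $z'$. The cuts containing $z$ all load the arc $[z_1,z]$, so their total weight is at most $K+1$. Consequently
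$$\sigma(z)\le K+1,\qquad \sum_{z'\ne z}\sigma(z,z')\le K+1 .$$

Consider a set $A\subseteq R_1$ of $K+1$ terminals. For some $z\in A$, no cut $W$ with $W\cap A=\{z\}$ contains $s_A$, since otherwise $s_A$ would lie in $K+1$ incomparable cuts. For this $z$, all such cuts load $[s_A,z]$. Therefore
$$\min_{z\in A}\sigma(z)\le K+\sum_{z\in A}\ \sum_{z'\in A\setminus\{z\}}\sigma(z,z').$$

Let $r$ be large, and choose $A$ uniformly among the $(K+1)$-subsets of the $q=\lceil\sqrt r\,\rceil$ terminals with the largest shares. The double sum has expectation at most $K(K+1)^2/(q-1)$. So every other terminal has share at most $K+K(K+1)^2/(q-1)$. Adding all shares proves the bound. □

## 4 Limiting the Visits

A chain of cuts through a vertex may pass from one owner to another many times. This does not increase the width, but every new owner counts as a visit. We first show what this can cost, and then that the loss is asymptotically no greater.

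### 4.1 Bad Instances

**Observation 4.1** We have $\rho(K,r)\le 2K/\lfloor\log_2 r\rfloor$. For $K\le r-2$, we also have $\rho(K,r)\le\frac{K}{K+1}\cdot\frac{r}{r-1}$.

**Proof:** If $v\notin V_z$ is adjacent to $z$, then every cut owned by $z$ loads $[v,z]$. So $z$ owns weight at most $c(v,z)$.

For the first bound, let $p=\lfloor\log_2r\rfloor$. Take a complete network on the terminals $0,\dots,2^p-1$, with any of them as the root. Give an edge the cost $2^j$, where $j\in\{0,\dots,p-1\}$ is the highest binary position in which its ends differ. A minimum spanning tree has $2^{p-1-j}$ edges of cost $2^j$. Since $LP_C$ is exact when all vertices are terminals [6], its value is $p\,2^{p-1}$.

Let $z$ be an owner, and let $2^j$ be the least cost of an edge from $z$ to a vertex outside $V_z$. Then $V_z$ contains all $2^j$ vertices that agree with $z$ in positions $j$ and higher. So the weight owned by $z$ is at most the number of vertices it visits, and $L_K\le K2^p$. If $r>2^p$, attach the remaining terminals to the root by edges whose cost tends to zero.

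For the second bound, use $S(K,r)$. Each terminal owns weight at most $K+1$. A terminal $z$ owning more than $K$ visits every $s_A$ with $z\in A$, so there are at most $K$ such terminals. Hence $L_K\le K(r-1)+K=Kr$. □

### 4.2 Assigning Owners

Fix a hierarchy of value $U$. We cut its tree into paths, in the manner of the heavy path decomposition [8]. At each inner node, declare one of the two branches below it **light**, subject to the rule that no branch above $z_1$ is light.

For $z\in R_1$, walk upwards from $z$ until the first light branch has been traversed. Call this the light branch of $z$, and let $H(z)$ be the height of its upper node. The paths
$$P_z=\{x_z(t):0\le t<H(z)\}\qquad(z\in R_1)$$
partition $\mathcal T\setminus T_{z_1}$, and each inner node is the upper node for exactly one $z$. Writing $H(Z)=\sum_{z\in Z}H(z)$, we have $H(R_1)=U$.

A terminal $z'\in R_1\setminus\{z\}$ is a **superior** of $z$ if its light branch lies above $z$. The **depth** $D(z)$ is the number of superiors of $z$; these have the depths $0,\dots,D(z)-1$. If $z'\ne z$ is not a superior of $z$, then $\mu(z,z')\ge H(z')$.

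For $Z\subseteq R_1$ and $0\le\varepsilon<1$, let $u(Z,\varepsilon)$ be the dual solution given by the points
$$x_z(t)\qquad(z\in Z,\ \ 0\le t<(1-\varepsilon)H(z)),$$
where $z$ owns the cuts arising from $P_z$. Its value is $(1-\varepsilon)H(Z)$.

For $\varepsilon>0$, call $z'\in R_1\setminus\{z\}$ a **rival** of $z$ if it is not a superior of $z$, and
$$H(z')\ge H(z),\qquad \mu(z,z')\le H(z)/\varepsilon .$$

**Lemma 4.2** Let $0<\varepsilon<1$. Among the terminals visiting a vertex $v$ in $u(Z,\varepsilon)$, let $z$ have the smallest $H(z)$. Then every other visitor is a superior or a rival of $z$, and fewer than $(1-\varepsilon)/\varepsilon$ visitors are rivals.

**Proof:** The set $T_v$ contains a point $x_z(t)$ with $t<(1-\varepsilon)H(z)$. By (H2),
$$|T_v\setminus T_z|<(1-\varepsilon)H(z).\tag{1}$$
Let $z'$ be another visitor that is not a superior of $z$. Then $T_v\setminus T_z$ contains all points $x_{z'}(t)$ with
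$$(1-\varepsilon)H(z')\le t<\mu(z,z').$$
Since $\mu(z,z')\ge H(z')$, these points have total length at least $\varepsilon\mu(z,z')$. By (1), $z'$ is a rival.

The points among them with $t<H(z')$ lie in $P_{z'}$ and have length $\varepsilon H(z')\ge\varepsilon H(z)$. These parts are disjoint for different $z'$, so (1) also bounds the number of rivals. □

The lemma gives guarantees that hold for every number of terminals.

**Theorem 4.3** Let $p=\lceil\log_2r\rceil$. From a dual solution of value $U$ one can compute in polynomial time:

a) a dual solution using at most $K-1+p$ visits, of value $\frac K{K+1}U$;

b) a dual solution using at most $K$ visits, of value at least $\frac12\min\{1,K/p\}\,U$.

**Proof:** At each inner node that is not above $z_1$, declare a branch with fewest terminals below it light. Consider the light branches above any terminal. The highest has at most $r-1$ terminals below it, and each further one has at most half as many as its predecessor. So there are at most $p$ of them, and all depths lie in $\{0,\dots,p-1\}$.

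For a), take $u(R_1,1/(K+1))$. By lemma 4.2, the visitors of a vertex are at most $p$ terminals of distinct depths and at most $K-1$ rivals.

For b), let $Z$ be the union of the $\min\{K,p\}$ depth classes with the largest $H$-weight, and take $u(Z,1/2)$. By lemma 4.2 no rivals occur, so the visitors of a vertex have distinct depths. □

**Corollary 4.4** For $0<\varepsilon\le1/2$, the least $K$ with $\rho(K,r)\ge1-\varepsilon$ is $\Theta(\log r+\min\{r,1/\varepsilon\})$.

**Proof:** Sufficiency follows from theorem 4.3 a) and from $L_{r-1}=v(LP_C)$. By observation 4.1, it is necessary that $K\ge\lfloor\log_2r\rfloor/4$, and that either $K\ge r-1$ or $K+1\ge1/(\varepsilon+1/r)$. □

### 4.3 The Asymptotic Bound

For $K$ small compared with $\log r$, theorem 4.3 b) and observation 4.1 differ by a factor of about four. We gain one factor of two by choosing the light branches at random. We gain the other by keeping almost all of each selected path.

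**Theorem 4.5** For every $\delta>0$ there is an $r_0$ such that every instance with $r\ge r_0$ terminals satisfies, for all $K\ge1$,
$$L_K\ \ge\ (1-\delta)\min\Big\{1,\frac{K}{\log_4r}\Big\}\,v(LP_C).$$
Consequently, $\rho(K,r)=(1+o(1))\min\{1,K/\log_4r\}$ as $r\to\infty$, uniformly in $K$.

**Proof:** Take a hierarchy of value $U=v(LP_C)$ and write $\ell=\log_4r$. Fix an integer $k\ge3$, and put $\varepsilon=1/k$ and $\beta=2k$. Fix an integer $m$ such that
$$\frac{\varepsilon\log_4m}{8\ln\beta}\ge k^2.\tag{2}$$
We assume that $r$ is sufficiently large in terms of $k$ and $m$. We shall prove $L_K\ge(1-O(\varepsilon))\min\{1,K/\ell\}\,U$, with an absolute constant in the $O$-term. Together with observation 4.1, this gives both statements.

*Choosing the light branches.* Consider an inner node that is not above $z_1$, whose two branches carry the fractions $\alpha$ and $1-\alpha$ of its terminals. Make the first branch light with probability
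$$\pi(\alpha)=\tfrac12+\tfrac14\log_2\frac{1-\alpha}{\alpha},\quad\text{truncated to }[0,1],$$
independently for all such nodes. We have $\pi(\alpha)+\pi(1-\alpha)=1$. Since $\alpha(1-\alpha)\le1/4$, we also have $\pi(\alpha)\le\log_4(1/\alpha)$.

Along a path of the tree, these logarithms add up to at most $\ell$. So the number of light branches above a fixed node is at most 1 plus a sum of independent indicators whose mean and variance are at most $\ell$. The extra 1 accounts for leaving the path above $z_1$.

Put $\Delta=\lceil1+(1+\varepsilon)\ell\rceil$. By Chebyshev's inequality, a fixed node has $\Delta$ or more light branches above it with probability at most $1/(\varepsilon^2\ell)\le\varepsilon$. Weighting each inner node by its height, we see that $Z_0=\{z\in R_1:D(z)<\Delta\}$ has expected $H$-weight at least $(1-\varepsilon)U$. Fix an outcome with
$$H(Z_0)\ge(1-\varepsilon)U.\tag{3}$$

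Call a terminal in $R_1$ **crowded** if it has at least $2m$ rivals. There are three cases.

**I) $K\ge k^2$.** Let $K'=\min\{\Delta,K-k\}$, and let $Z$ consist of the $K'$ depth classes of $Z_0$ with the largest $H$-weight. By lemma 4.2, $u(Z,\varepsilon)$ uses at most $K'+k\le K$ visits. Its value is at least $(1-\varepsilon)^2(K'/\Delta)U$. Since $K-k\ge(1-\varepsilon)K$ and $\Delta\le(1+2\varepsilon)\ell$, this suffices.

**II) $K<k^2$, and the crowded terminals have $H$-weight at most $\varepsilon U$.** Put $q=\lceil\Delta/K\rceil$ and $Q=(1+\varepsilon)q$. For $z\in Z_0$, write $D(z)=aq+j$ with $0\le a<K$ and $0\le j<q$, and call $a$ the block of $z$. Mark $z$ independently with probability $1/(Q-j)$, which is at most $1/(\varepsilon q)$. Terminals outside $Z_0$ remain unmarked.

Let $Z$ consist of the marked terminals that have no marked rival and no marked superior in their own block. By lemma 4.2, the visitors of a vertex in $u(Z,\varepsilon)$ are one terminal and some of its superiors. They lie in different blocks, so there are at most $K$ of them.

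A terminal $z\in Z_0$ has exactly $j$ superiors in its block. The probability that $z$ is marked and none of these is marked equals
$$\frac1{Q-j}\prod_{i=0}^{j-1}\frac{Q-i-1}{Q-i}=\frac1Q .$$
The marks of its rivals are independent of this event. If $z$ is not crowded, some rival is marked with probability at most $2m/(\varepsilon q)$. This is at most $\varepsilon$ for large $r$, because $q\ge\ell/k^2$.

By (3), the terminals of $Z_0$ that are not crowded have $H$-weight at least $(1-2\varepsilon)U$. So the expected value of $u(Z,\varepsilon)$ is at least $(1-\varepsilon)^2(1-2\varepsilon)U/Q$. For large $r$ we have $Q\le(1+\varepsilon)(1+2\varepsilon)\ell/K$, which suffices.

**III) $K<k^2$, and the crowded terminals have $H$-weight greater than $\varepsilon U$.** We show that a single visit is enough in this case. For a point $x=x_z(t)$ with $t>0$, define
$$C(x)=\{z'\in R:\mu(z,z')\le t\},\qquad C^+(x)=\{z'\in R:\mu(z,z')\le\beta t\}.$$
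Call $x$ **thin** if $x\notin T_{z_1}$ and $C^+(x)$ has at least $m$ times as many terminals as $C(x)$. Let $N(t)$ be the number of thin points at height $t$, with $N(t)=0$ for $t\ge\lambda$.

At a fixed height $t$, group the points outside $T_{z_1}$ according to $C^+(x)$. Within a group, the sets $C(x)$ are disjoint subsets of the common set $C^+(x)$. So each group has fewer than $m$ points that are not thin.

Suppose that $z$ is crowded and $H(z)/2\le t<H(z)$. For every rival $z'$ of $z$, we have $x_{z'}(t)\in P_{z'}$ and $\mu(z,z')\le kH(z)\le\beta t$. Thus the group of $x_z(t)$ has more than $2m$ points, and at least half of them are thin. Different such terminals $z$ give different points $x_z(t)$. Hence $N(t)$ is at least half the number of crowded $z$ with $H(z)/2\le t<H(z)$. Integrating,
$$\frac{\varepsilon U}{4}\ <\ \int_0^\infty N(t)\,dt\ =\ \int_1^\beta\ \sum_{j\in\mathbb Z}s\beta^jN(s\beta^j)\ \frac{ds}{s}.$$
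For some $s$, therefore, the heights of the thin points at the levels $s\beta^j$ add up to at least $\varepsilon U/(4\ln\beta)$. Let $Y$ be the set of these points.

If $x,x'\in Y$ and $x'$ lies strictly above $x$, then $C(x')\supseteq C^+(x)$. So every ray contains at most $\log_mr$ points of $Y$. Classify the points of $Y$ by the number of points of $Y$ above them. Each class is pairwise incomparable, and some class $Y'$ has total height at least $\varepsilon U/(4\ln\beta\,\log_mr)$.

Write each point of $Y'$ as $x_z(t_z)$ for one terminal $z$ below it. Select the points $x_z(t)$ with $t<t_z/2$, and let $z$ own their cuts. None of these points lies in $T_{z_1}$. Suppose that two such terminals $z$ and $z'$, with $t_z\le t_{z'}$, visit the same vertex $v$. Since $\mu(z,z')>t_{z'}$, we get
$$|T_v|>(\lambda-t_z/2)+t_{z'}/2\ge\lambda,$$
contrary to (H2). The resulting dual solution thus uses one visit. By (2), its value is at least
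$$\frac{\varepsilon\log_4m}{8\ln\beta}\cdot\frac U\ell\ \ge\ \frac{k^2U}{\ell}\ >\ \frac{KU}{\ell}.$$
This completes the proof. □

## 5 Further Applications

### 5.1 Using Voronoi Regions

The guarantees above concern the best solution with $K$ visits, and LDA itself can be far worse. Take a path of terminals $z_1,y_1,\dots,y_K$, whose first edge costs $K+2$ and whose other edges cost 1. Make every remaining terminal the middle vertex of a path of two unit edges attached at $y_K$.

With limit $K$, LDA processes $y_1,\dots,y_K$ first, and each of them visits all the attached paths. No later search can increase the bound. The result is $2K+1$, although $v(LP_C)=r+K$.

One can do much better within the same time bound. Let $base(v)$ be a terminal nearest to $v$, and let $d(v)$ be its distance from $v$. Following [13, observation 3.8], form a network $G'$ on the terminals: each edge $(v,v')$ with different bases gives an edge between these bases, of cost $\min\{d(v),d(v')\}+c(v,v')$. Let $\mathrm{OPT}$ be the cost of a Steiner minimal tree.

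**Observation 5.1** In time $O(e+n\log n)$, one can compute the value and the reduced costs of a dual solution that uses at most $K$ visits and has value at least $\frac12\min\{1,K/\lceil\log_2r\rceil\}\,\mathrm{OPT}$. With randomization, one obtains expected value at least $(\frac12-o(1))\min\{1,K/\log_4r\}\,\mathrm{OPT}$ as $r\to\infty$.

**Proof:** Let $\mathcal T$ be the merge tree of Kruskal's algorithm on $G'$, with the edge costs as node heights, and let $\lambda$ be the largest height. Let $T_v$ be the ray starting at height $d(v)$ above $base(v)$, or the empty set if $d(v)\ge\lambda$. Conditions (H1) and (H2) are immediate. For an arc $[v,v']$, both $d(v)$ and $\mu(base(v),base(v'))$ are at most $d(v')+c(v,v')$, which gives (H3).

The value of this hierarchy is the weight of a minimum spanning tree of $G'$. Each edge of $G'$ costs at least half the distance between its ends, so the value is at least $\mathrm{OPT}/2$.

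Choose the light branches as in theorem 4.3 or, for the randomized version, as in theorem 4.5. Let $Z$ consist of the $K$ depth classes with the largest $H$-weight, and take $u(Z,0)$. Each $T_v$ is at most one ray, so the visitors of $v$ have distinct depths. The bounds on the value follow from the bounds on the depths in those two proofs.

The regions and the tree can be computed in the stated time [10]. Let $X$ be the selected set of points. A traversal of $\mathcal T$, with one binary search per vertex, gives $f(v)=|X\cap T_v|$ for all vertices and the length $f(b)$ of $X$ above each node $b$. The load of $[v,v']$ is then $f(v')-\min\{f(v),f(v'),f(b)\}$, where $b$ is the lowest common ancestor of the two bases. □

By observation 4.1, the randomized guarantee is within a factor $2+o(1)$ of the best possible for $K$ visits. The proof also shows that the Voronoi bound of [13, observation 3.8] never exceeds $v(LP_C)$.

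### 5.2 Relaxations and Upper Bounds

The heuristics in [13, section 4.3] search for a Steiner tree among the edges of zero reduced cost. Hierarchies show that this restriction can be costly even when the dual solution is optimal and the relaxation is almost exact.

**Observation 5.2** For every instance and every $\eta>0$, one can add $r-1$ edges between terminals (possibly parallel to old edges) such that:

- the value $v(LP_C)$ is unchanged;
- all new arcs have positive reduced cost in some optimal dual solution;
- the new edges form a Steiner tree of cost $v(LP_C)+(r-1)\eta$.

**Proof:** Take a hierarchy of value $v(LP_C)$. For each inner node $b$, join a terminal below one child to a terminal below the other, at cost $h(b)+\eta$. These edges form a spanning tree on $R$ of the stated cost. By (H1), the dual solution of observation 2.1 loads each of their arcs by at most $h(b)$. It therefore remains feasible, and hence optimal. □

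A search confined to zero reduced costs for this dual solution finds nothing cheaper than the optimum of the original instance. Starting from the instances of Vicari [15], whose integrality gaps tend to at least $6/5$, it can thus lose a factor arbitrarily close to $6/5$ on instances whose own gap is arbitrarily close to 1.

## 6 Concluding Remarks

The loss caused by limiting dual ascent has two sources. The first is the overlap of incomparable cuts at non-terminals. With $K$ chains per vertex, this costs exactly the fraction $1/(K+1)$ in the worst case. The second is the change of owners along a chain. It occurs already in networks without non-terminals and accounts for the threshold of $\log_4r$ visits. Five chains per vertex can therefore always retain $5/6$ of the directed cut bound, while five visits cannot guarantee any constant fraction.

The number $r_0$ obtained in theorem 4.5 is very large. For realistic sizes, our guarantees are those of theorems 3.1 and 4.3, and we have made no experiments. The exact value of $\rho(K,r)$ for moderate $r$ remains open. It would also be useful to have an ascent method that reaches the fraction $K/(K+1)$ directly, while maintaining only $K$ rays per vertex.
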